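\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\mar}{mar}

\title{One-Shot Federated Classification with Parsimonious Kernel Functions at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-shot federated classification, each agent sends a single message and a server tries to reproduce the classifier that the pooled data would give. For sparse reproducing kernel Hilbert space representations, Peifer and Ribeiro proposed sending the locally critical samples. They stated that, under an overlap hypothesis and an eigenvalue hypothesis, the federated solution converges to the centralized one. We show that this can fail when both hypotheses hold. We then change the rule for selecting samples and prove a stronger, finite-sample theorem that needs neither hypothesis. Suppose that the features have dimension $p$, the centralized cost is bounded, and each agent sends at most $m$ samples. The federated solution then matches the centralized cost, and the margin constraint of every pooled sample, to within $O(m^{-2/p})$. For Gaussian kernels, the two coefficient functions differ pointwise by at most $m^{-1/p+o(1)}$ outside a set of measure $O(m^{-2/(3p)})$. These bounds do not depend on the sample size, the number of agents, or the division of the data, and they can also be attained with $m$ bits per agent. Finally, we prove that no one-shot protocol improves the exponents $2/p$ and $1/p$.
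\end{abstract}

\section{Introduction}

Federated learning trains one model on data that are held by many agents \cite{mcmahan}. The natural benchmark is the centralized learner, which sees all of the data. Matching it is difficult for two reasons. The agents observe different parts of the feature space, so none of them knows what will matter globally. Their messages must also be much shorter than their data sets.

Peifer and Ribeiro \cite{source} study this problem for the sparse reproducing kernel Hilbert space (RKHS) representations of \cite{multires}. In their method, an agent solves its local problem and sends the critical samples, namely those with positive dual variables. Their main result \cite[Theorem 2]{source} states that, under two hypotheses, the federated and centralized coefficient functions approach each other pointwise as the sample size grows. The statement includes no rate and no bound on the number of samples sent.

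Related questions have been studied for support vector machines (SVMs). On a finite data set, the union of the local support vectors need not give the global solution. Exactness can be restored by sending convex hulls \cite{caragea00} or by iterating \cite{graf,caragea05}. One-way random sampling controls the fraction of misclassified points \cite{daume}. With several rounds, finite-dimensional problems of this type can be solved with little communication \cite{assadi,cekirge}, and the recent method of \cite{casey} exchanges class-wise summaries over repeated rounds. The closest one-round results concern linear problems in $\R^d$. The $\varepsilon$-kernels of \cite{agarwal} are subsets of size $(1/\varepsilon)^{O(d)}$ that preserve linear functions, and \c{C}ekirge, Gay and Woodruff \cite{cekirge} prove a $(1/\varepsilon)^{\Omega(d)}$ lower bound for the linear SVM. The problem of \cite{source} differs from these in two ways. It is infinite dimensional, and its objective is non-convex, with a convex envelope that is not strictly convex. Closeness of costs therefore does not directly give closeness of solutions.

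In this work we determine the best rate at which a one-shot federated learner can approach the centralized one. We first show that critical samples are not enough. Under both hypotheses of \cite{source}, their federated classifier can remain wrong on almost all of the population (Theorem \ref{th:fail}). We therefore replace the local learning problem by a family of small quadratic programs. For the resulting method we prove finite-sample bounds without the two hypotheses (Theorem \ref{th:main}). Pointwise convergence almost everywhere follows whenever the message size tends to infinity, however slowly (Corollary \ref{cor:limit}). A lower bound for all randomized one-shot protocols shows that the rates for the cost and margin and for the coefficient values are optimal (Theorem \ref{th:lower}). For comparison, rounding the features to a grid of $m$ points guarantees a margin loss of order $m^{-1/p}$, and our bound is the square of this.

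Section \ref{sec:rkhs} reviews the learning problem. Section \ref{sec:fed} describes the federated setting and the counterexample. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:conv} establishes its rate and its optimality. The longer proofs are in the appendices.

\section{Learning Sparse RKHS Representations}\label{sec:rkhs}

A training set $\cT$ is a finite nonempty set of pairs $(x_n,y_n)$, with $y_n\in\{-1,+1\}$ and $x_n$ in the ball $B_R=\{x\in\R^p:|x|\le R\}$. Kernel centers and widths range over $\Omega=\cS\times\cW$, where $\cS\subset\R^p$ and $\cW\subset(0,\infty)$ are compact sets of positive measure. We write $w_0=\min\cW$, $w_1=\max\cW$ and $\kappa_x(s,w)=k(x,s;w)$. Norms and inner products of functions on $\Omega$ use Lebesgue measure, denoted by $\vol$.

For a fixed $\gamma>0$, a coefficient function $\alpha\in L_2(\Omega)$ has the classifier, cost and margin
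\[
f_\alpha(x)=\ip{\alpha}{\kappa_x},\qquad
\rho(\alpha)=\int_\Omega\Big(\tfrac12\alpha^2+\gamma\,\mathbb{I}[\alpha\ne0]\Big),\qquad
\mar(\alpha,\cT)=\min_{(x,y)\in\cT}y f_\alpha(x).
\]
The learning problem of \cite{source} is
\begin{equation}\label{eq:P}\tag{P}
P(\cT)=\min_\alpha\ \rho(\alpha)\quad\text{s.t.}\quad\mar(\alpha,\cT)\ge1 .
\end{equation}
The margin $1-\epsilon$ used there reduces to $1$ on rescaling $\alpha$ and $\gamma$. We put $\tau=\sqrt{2\gamma}$. Since $a^2/2+\gamma\ge\tau|a|$,
\begin{equation}\label{eq:l1}
\|\alpha\|_1\le\rho(\alpha)/\tau .
\end{equation}

A \emph{mixture} is a function $u=\int\kappa_x\,d\nu(x)$, where $\nu$ is a finite signed measure with compact support. We assume throughout that the kernel family has the following two properties.
\begin{itemize}
\item[(K1)] It is continuous, and twice continuously differentiable in $x$. For some $\ell>0$ it satisfies $|k|\le1$, $|\nabla_xk|\le1/\ell$ and $\|\nabla_x^2k\|\le1/\ell^2$.
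\item[(K2)] A mixture that is not identically zero on $\Omega$ takes each value only on a null set.
\end{itemize}
We enlarge $R$ if necessary so that $R\ge\ell$. The Gaussian family $k(x,s;w)=\exp(-|x-s|^2/2w^2)$, which is used in \cite{source}, satisfies (K1) with $\ell=w_0$. It satisfies (K2) because its mixtures are real analytic on $\R^p\times(0,\infty)$ and tend to zero as $|s|\to\infty$.

The solution of \eqref{eq:P} is obtained by applying the hard threshold $H(u)=u\,\mathbb{I}[|u|>\tau]$ to a mixture. This structure is due to \cite{multires}, and we record it in the form we need.

\begin{proposition}\label{prop:kkt}
If \eqref{eq:P} is feasible, then its solution is unique up to null sets. It equals $\alpha=H(u)$, where $u=\sum_n\lambda_ny_n\kappa_{x_n}$ and
\begin{equation}\label{eq:kkt}
\lambda_n\ge0,\qquad y_nf_\alpha(x_n)\ge1,\qquad\lambda_n\big(y_nf_\alpha(x_n)-1\big)=0 .
\end{equation}
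Conversely, every $\lambda$ satisfying \eqref{eq:kkt} gives the solution. Moreover, $\|\lambda\|_1=\|\alpha\|_2^2\le2P(\cT)$, and every $\alpha'$ satisfies
\begin{equation}\label{eq:weak}
P(\cT)\le\rho(\alpha')+\sum_n\lambda_n\big(1-y_nf_{\alpha'}(x_n)\big).
\end{equation}
For Gaussian kernels, \eqref{eq:P} is feasible whenever the features are distinct, $\lambda$ is unique, and all of the above also holds for $\cS=\R^p$.
\end{proposition}
\begin{proof}
See Appendix \ref{A:kkt}.
\end{proof}

Pointwise statements about a solution always refer to the representative $H(u)$. A sample is \emph{critical} if $\lambda_n>0$.

\section{Federated Learning}\label{sec:fed}

Agent $i$ holds a training set $\cT_i$, and the pooled set is $\cT=\bigcup_i\cT_i$, of size $N$. The centralized solution $\alpha_C$ solves \eqref{eq:P} on $\cT$ and has cost $P_C$ and classifier $f_C$. In a \emph{one-shot protocol}, each agent sends one message without any information about the data of the others. When the messages are subsets $\tilde\cT_i\subseteq\cT_i$, the server solves \eqref{eq:P} on $\tilde\cT=\bigcup_i\tilde\cT_i$ and obtains $\alpha_F$, $P_F$ and $f_F$.

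In \cite{source}, agent $i$ samples a region $\cX_i$, and $\tilde\cT_i$ is the set of critical samples of $\cT_i$. The limit $\alpha_F(s,w)-\alpha_C(s,w)\to0$ is asserted under two hypotheses.
\begin{itemize}
\item[(H1)] For a small $\xi>0$, we have $k(x,s;w)\le\xi$ whenever $x\in\cX_i\setminus\cX_j$, $s\in\cX_j\setminus\cX_i$ and $w\in\cW$.
\item[(H2)] The Gram matrix of the functions $y_n\kappa_{x_n}/N$, integrated over the support of the solution, has smallest eigenvalue $\mu>0$.
\end{itemize}
The trace of this matrix is at most $\vol(\Omega)/N$, so $\mu$ necessarily depends on $N$. The next theorem shows that the hypotheses do not suffice, however small $\xi$ is.

\begin{theorem}\label{th:fail}
Take Gaussian kernels and any $p$, $\gamma$, $\cW$ and $\xi\in(0,1)$. There are a box $\cS$, a compactly supported distribution with a bounded density and noiseless labels, and overlapping regions $\cX_1,\cX_2$ that cover its support and satisfy (H1), with the following property. Let agent $i$ sample independently from the distribution conditioned on $\cX_i$ and send its critical samples. Then almost surely, for all large sample sizes:
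\begin{itemize}
\item[(a)] (H2) holds, $P_C$ is bounded by a constant, and $f_C$ has classification error zero;
\item[(b)] $f_F$ has classification error at least $1-\xi$, and $\|\alpha_F-\alpha_C\|_1\ge1$.
\end{itemize}
In particular, $\alpha_F-\alpha_C$ does not converge to zero almost everywhere.
\end{theorem}
\begin{proof}
See Appendix \ref{A:fail}.
\end{proof}

The cause is that a constraint which is slack locally can be violated once the data of another agent are added. An agent must therefore choose samples that represent its constraints for every classifier that the server might produce.

\section{Algorithm}\label{sec:alg}

Fix a budget of $m\ge20^p$ samples per agent and put $h=20Rm^{-1/p}$, so that $h\le R$. Let $Q$ be a maximal $h$-separated subset of $B_{2R}$, whose points we call \emph{probes}. Every point of $B_{2R}$ is within distance $h$ of a probe. Comparing volumes shows that the number of probes is at most $(1+4R/h)^p\le(5R/h)^p=m/4^p$. Algorithm \ref{alg} summarizes the method.

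\begin{algorithm}[t]
\caption{Federated classification with probes}\label{alg}
\begin{algorithmic}
\For{each agent $i$, each label present in $\cT_i$, and each probe $q\in Q$}
\State solve \eqref{eq:probe} on the features of $\cT_i$ with that label
\State add to $\tilde\cT_i$ at most $p+1$ samples from the support of $\pi$ whose convex hull contains $\bar x$
\EndFor
\State each agent sends $\tilde\cT_i$
\State the server solves \eqref{eq:P} on $\bigcup_i\tilde\cT_i$
\end{algorithmic}
\end{algorithm}

\subsection{The Agent Problem}

Let $A$ be the set of an agent's features with one label. For each probe $q$, the agent solves the following convex quadratic program over probability vectors $\pi$ on $A$:
\begin{equation}\label{eq:probe}\tag{Pq}
\min_\pi\ \sum_{a\in A}\pi_a|a-q|^2+|\bar x-q|^2,\qquad\bar x=\sum_{a\in A}\pi_aa .
\end{equation}
By Carath\'eodory's theorem, the optimal $\bar x$ is a convex combination of at most $p+1$ points in the support of $\pi$. The agent selects those points. Over both labels and all probes it selects at most $2(p+1)m/4^p\le m$ samples.

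Write $d_A(c)=\min_{a\in A}|a-c|^2$. The selection nearly preserves this function.

\begin{lemma}\label{lem:probe}
The set $A'\subseteq A$ of selected points satisfies $d_{A'}\le d_A+2h^2$ on $B_{2R}$.
\end{lemma}
\begin{proof}
Given $c\in B_{2R}$, let $x\in A$ be nearest to $c$, and take a probe $q$ within distance $h$ of $(x+c)/2$. Let $\pi$ solve \eqref{eq:probe} and put $c'=2q-\bar x$. The derivative of the objective with respect to $\pi_a$ is $|a-q|^2+2\ip{\bar x-q}{a}$. This equals $|a-c'|^2$ plus a term independent of $a$. By optimality, every point in the support of $\pi$ is a nearest point of $A$ to $c'$.

Write $\bar x=\sum_a\pi'_aa$ as a convex combination of the points selected for $q$. Then
\begin{align*}
\sum_a\pi'_a|a-c|^2-|x-c|^2
&=\Big(\sum_a\pi'_a|a-c'|^2-|x-c'|^2\Big)+2\ip{c'-c}{\bar x-x}\\
&\le\tfrac12|c'-c+\bar x-x|^2=\tfrac12|2q-x-c|^2\le2h^2 .
\end{align*}
Hence some selected $a$ has $|a-c|^2\le d_A(c)+2h^2$.
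\end{proof}

Preserving squared distances is enough to preserve the margin of every classifier.

\begin{lemma}\label{lem:margin}
Let $A,A'\subset B_R$ be finite and nonempty, with $d_{A'}\le d_A+2h^2$ on $B_{2R}$. For every $\alpha$ and $y=\pm1$,
\[
\min_{A'}yf_\alpha\le\min_Ayf_\alpha+\|\alpha\|_1h^2/\ell^2 .
\]
\end{lemma}
\begin{proof}
Assume $\alpha\neq0$, and put $g=yf_\alpha$ and $L=\|\alpha\|_1/\ell^2$. By (K1), $\|\nabla^2g\|\le L$ and $|\nabla g|\le L\ell$. Let $x$ minimize $g$ on $A$. The point $c=x-\nabla g(x)/L$ lies in $B_{2R}$, so some $x'\in A'$ has $|x'-c|^2\le|x-c|^2+2h^2$. Taylor's theorem gives
\[
g(x')\le g(x)+\ip{\nabla g(x)}{x'-x}+\tfrac L2|x'-x|^2
=g(x)+\tfrac L2\big(|x'-c|^2-|x-c|^2\big)\le g(x)+Lh^2 .\qedhere
\]
\end{proof}

\begin{remark}
The geometry behind these two lemmas is classical. Lemma \ref{lem:probe} is a version of the polytope approximation of Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bi}, and hence of an $\varepsilon$-kernel \cite{agarwal}, for points lifted to a paraboloid. The use of $(x+c)/2$ is Minty's parametrization of a monotone map. Bounding a smooth function by quadratics of a fixed curvature is standard, for instance in max-plus approximation \cite{gaubert}.
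\end{remark}

\subsection{The Server Problem}

The server solves \eqref{eq:P} on $\tilde\cT$ in the dual domain, as in \cite{source}. Applying the two lemmas to each agent and each label gives
\begin{equation}\label{eq:cert}
\mar(\alpha_F,\cT)\ge1-\|\alpha_F\|_1h^2/\ell^2 .
\end{equation}
The server can evaluate the right side, and so it can certify a margin on samples that it has never seen. Inequality \eqref{eq:cert} remains true if the agents send further samples. All of our upper bounds therefore also hold when the critical samples are sent along with the selected ones.

\section{Convergence of the Federated Solution}\label{sec:conv}

\subsection{Rate of Convergence}

Let $\Delta\subseteq\Omega$ be the set on which exactly one of $\alpha_F$ and $\alpha_C$ is nonzero. The hard threshold makes the two solutions differ by more than $\tau$ there. We therefore bound the measure of $\Delta$ and the error outside it.

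\begin{theorem}\label{th:main}
Let any training set with $P_C\le M$ be divided in any way among any number of agents. Run Algorithm \ref{alg} with budget $m$, and put
\[
\delta=\frac{400MR^2}{\tau\ell^2}\,m^{-2/p}.
\]
Then the following hold.
\begin{itemize}
\item[(a)] $\mar(\alpha_F,\cT)\ge1-\delta$ and $(1-2\delta)P_C\le P_F\le P_C$.
\item[(b)] $\int_{\Omega\setminus\Delta}(\alpha_F-\alpha_C)^2\le4M\delta$.
\item[(c)] For Gaussian kernels and every $\theta\in(0,1)$,
\[
\sup_{\Omega\setminus\Delta}|\alpha_F-\alpha_C|\le C_\theta\,m^{-\theta/p},\qquad
\vol(\Delta)\le Cm^{-2/(3p)},
\]
and $\sup_x|f_F(x)-f_C(x)|\le\|\alpha_F-\alpha_C\|_1\le Cm^{-2/(3p)}$.
\end{itemize}
The constant $C$ depends only on $p,R,\Omega,\gamma,M$, and $C_\theta$ depends in addition on $\theta$.
\end{theorem}
\begin{proof}
See Appendix \ref{A:main}.
\end{proof}

Once $\delta<1$, the server classifies all $N$ samples correctly, with a budget that is independent of $N$. The theorem also yields the limit sought in \cite{source}, for every kernel family satisfying (K1) and (K2).

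\begin{corollary}\label{cor:limit}
Let the pooled sets increase with $N$ and satisfy $P_C\le M$, and let the budget $m=m_N$ tend to infinity. Then
\[
\lim_{N\to\infty}|\alpha_F(s,w)-\alpha_C(s,w)|=0\qquad\text{for almost every }(s,w)\in\Omega .
\]
The convergence also holds in $L_2$, and $f_F-f_C\to0$ uniformly.
\end{corollary}
\begin{proof}
See Appendix \ref{A:main}.
\end{proof}

\begin{remark}
The condition $P_C\le M$ holds for all $N$ if one coefficient function of cost $M$ has margin $1$ on the whole population. A norm bound is also assumed in \cite[Theorem 4]{source}, on which the main proof of that paper relies. Some restriction of this kind is necessary. If an agent's labels are independent coin flips on known features, then any output with positive margin reveals all of them, and the message must have linear length.
\end{remark}

\subsection{Stability of the Sparse Solution}

The proof of Theorem \ref{th:main} has to convert a small violation of the constraints into a small change of the solution. Hypothesis (H2) controls the dual variables, with a constant that degenerates as $N$ grows. We work directly with the mixtures.

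\begin{lemma}\label{lem:stab}
Let $\alpha=H(u)$ and $\alpha'=H(u')$ solve \eqref{eq:P} on $\cT$ and $\cT'$, with costs at most $M$. Suppose that each has margin at least $1-\delta$ on the other's training set, where $\delta>0$. Let $\Delta$ be the set on which exactly one of them is nonzero. Then, for every $t>0$,
\begin{gather}
\int_{\Omega\setminus\Delta}(\alpha-\alpha')^2\le4M\delta,\qquad
\int_{\{|u|>\tau\}}(u-u')^2\le8M\delta,\label{eq:s1}\\
\vol(\Delta)\le\vol\big\{\big||u|-\tau\big|\le t\big\}+\frac{4M\delta}{\tau t},\label{eq:s2}\\
\|\alpha-\alpha'\|_1\le\sqrt{4M\delta\vol(\Omega)}+2M\vol(\Delta).\label{eq:s3}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:kkt},
\[
\ip{u}{\alpha-\alpha'}=\sum_n\lambda_n\big(1-y_nf_{\alpha'}(x_n)\big)\le2M\delta .
\]
Adding the symmetric inequality gives $\int(u-u')(\alpha-\alpha')\le4M\delta$.

Outside $\Delta$ the integrand equals $(\alpha-\alpha')^2$, and this is $(u-u')^2$ where both solutions are nonzero. On $\Delta$ the integrand equals $\max(|u|,|u'|)\,|u-u'|$. This is at least $(u-u')^2/2$, which proves \eqref{eq:s1}. It is also at least $\tau\big||u|-\tau\big|$, because $\tau$ lies between $|u|$ and $|u'|$. Markov's inequality then gives \eqref{eq:s2}. Finally, \eqref{eq:s3} follows from the Cauchy--Schwarz inequality and $|u|,|u'|\le2M$.
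\end{proof}

To use \eqref{eq:s2}, we must show that $|u|$ is not close to the threshold on a large set. Conditions of this type are commonly assumed, for example in sparse optimal control \cite{wachsmuth}. For Gaussian kernels such a condition always holds. The reason is that the width is one of the variables, so every mixture solves a heat-type equation that no nonzero constant solves.

\begin{lemma}\label{lem:level}
Let $u=\sum_nc_n\kappa_{x_n}$ be a Gaussian mixture with $\sum_n|c_n|\le2M$. For all $t>0$,
\[
\vol\big\{(s,w)\in\Omega:\big||u|-\tau\big|\le t\big\}\le C\sqrt t,
\]
where $C$ depends only on $p,\Omega,\gamma,M$.
\end{lemma}
\begin{proof}
We may assume $t\le\min(1,\tau/2)$, and we may enlarge $\Omega$ to a box with $w\in[w_0,w_1]$. Direct differentiation shows that every $\kappa_x$, and hence $u$, satisfies
\[
w\,\partial_wu-w^2\sum_{j=1}^p\partial_{s_j}^2u=p\,u .
\]
At a point where $|u|\ge\tau/2$, one of $\partial_wu,\partial^2_{s_1}u,\dots,\partial^2_{s_p}u$ therefore has absolute value at least $2c$, where $c=p\tau/(4w_1+4pw_1^2)$. The derivatives of $u$ up to order three are bounded in terms of $p$, $M$ and $w_0$. We can thus divide $\Omega$ into a bounded number of boxes such that, on each box meeting $\{|u|\ge\tau/2\}$, one of these $p+1$ derivatives has constant sign and absolute value at least $c$.

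In such a box, restrict $u$ to a segment in the corresponding coordinate direction, and call the restriction $g$. If $|g'|\ge c$, then $\{|g-\tau|\le t\}$ has length at most $2t/c$. If $|g''|\ge c$, then $\{|g'|\le\sqrt t\}$ is an interval of length at most $2\sqrt t/c$. On each of the at most two remaining intervals, $\{|g-\tau|\le t\}$ has length at most $2\sqrt t$. The same bounds hold for the level $-\tau$. Fubini's theorem and a sum over the boxes complete the proof.
\end{proof}

\subsection{Optimality of the Rate}

So far we have counted samples. The same rates hold when the budget is counted in bits, with no logarithmic loss. The encoding uses a fixed codebook, and we make no claim about its computational cost.

\begin{proposition}\label{prop:bits}
For all sufficiently large $m$, depending on $p,R,\ell,\gamma,M$, there is a deterministic one-shot protocol with $m$ bits per agent that has the following property. If $P_C\le M$, its output $\alpha_F$ satisfies $\mar(\alpha_F,\cT)\ge1-Cm^{-2/p}$ and $|\rho(\alpha_F)-P_C|\le Cm^{-2/p}$. It also satisfies parts (b) and (c) of Theorem \ref{th:main}, with larger constants.
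\end{proposition}
\begin{proof}
See Appendix \ref{A:bits}.
\end{proof}

Say that $\hat\alpha$ is \emph{$(\eta,v)$-close} to $\alpha_C$ if $|\hat\alpha-\alpha_C|\le\eta$ outside a set of measure at most $v$. For Gaussian kernels and any fixed $v>0$, Theorem \ref{th:main} gives $\vol(\Delta)\le v/2$ when $m$ is large. By part (b) and Markov's inequality, $\alpha_F$ is then $(\eta,v)$-close to $\alpha_C$ with
\[
\eta=\sqrt{8M\delta/v}=O(m^{-1/p}).
\]
This bound and part (a) are optimal up to constant factors.

\begin{theorem}\label{th:lower}
Take Gaussian kernels and any $p$, $\gamma$ and $w_0$. There are an interval $\cW=[w_0,w_1]$, a box $\cS$, and constants $R,M,c>0$ such that the following holds for every $m\ge1$. Consider a one-shot protocol for two agents, with shared randomness and an arbitrary server, whose output is $\hat\alpha$. Suppose that agent 1 sends at most $m$ bits, or alternatively that it sends an unordered set of at most $m$ of its samples. Agent 2 may send all of its data. Then each of the following events has probability less than $3/4$ on some instance with $P_C\le M$:
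\begin{itemize}
\item[(a)] $\mar(\hat\alpha,\cT)\ge1-cm^{-2/p}$ and $\rho(\hat\alpha)\le P_C+cm^{-2/p}$;
\item[(b)] $\hat\alpha$ is $(cm^{-1/p},c)$-close to $\alpha_C$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{A:lower}.
\end{proof}

\section{Conclusion}

Locally critical samples do not determine the centralized sparse classifier, even asymptotically. Samples selected by probes do, provided that the centralized cost is bounded, and they require no assumption on how the agents' data are related. For Gaussian kernels and a budget of $m$ samples or bits per agent, the worst-case one-shot error has order $m^{-2/p}$ for the cost and margin. It has order $m^{-1/p}$ for the coefficient values outside a set of small fixed measure. The dependence of the exponents on the dimension is thus unavoidable in one round. Two questions remain open. Our lower bound is proved for a suitable interval of widths and not for every $\cW$, and we do not know whether the exponent $2/(3p)$ for the support and the $L_1$ error is sharp.

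\appendices

\section{Proof of Proposition \ref{prop:kkt}}\label{A:kkt}

Put $\varphi(a)=a^2/2+\gamma\mathbb{I}[a\ne0]$ and $\psi(b)=\max(0,b^2/2-\gamma)$. Then $\varphi(a)+\psi(b)\ge ab$. Equality holds at $a=H(b)$, and only there if $|b|\ne\tau$. For $\lambda\ge0$, let $u_\lambda=\sum_n\lambda_ny_n\kappa_{x_n}$ and $g(\lambda)=\|\lambda\|_1-\int\psi(u_\lambda)$. Integration gives, for every $\alpha'$,
\begin{equation}\label{eq:dual}
g(\lambda)\le\rho(\alpha')+\sum_n\lambda_n\big(1-y_nf_{\alpha'}(x_n)\big).
\end{equation}
Taking $\alpha'$ to be twice a feasible function shows that $g(\lambda)\le C-\|\lambda\|_1$. Hence the continuous function $g$ attains its maximum over $\lambda\ge0$. By (K2), the set $\{|u_\lambda|=\tau\}$ is null, so dominated convergence gives $\partial_ng=1-y_nf_{H(u_\lambda)}(x_n)$. The first-order conditions at a maximizer are therefore \eqref{eq:kkt}.

Now let $\lambda$ satisfy \eqref{eq:kkt}, and put $\alpha=H(u_\lambda)$. Then $\|\lambda\|_1=\ip{u_\lambda}{\alpha}=\|\alpha\|_2^2$, and so $g(\lambda)=\rho(\alpha)$. By \eqref{eq:dual}, $\alpha$ is optimal and \eqref{eq:weak} holds. Any other solution attains equality in \eqref{eq:dual}, and therefore equals $H(u_\lambda)$ almost everywhere.

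Gaussian functions $\kappa_x$ with distinct $x$ are linearly independent on every set of positive measure. Indeed, a linear relation extends by analyticity to $\R^p\times(0,\infty)$, and for fixed $w$ it becomes a relation among distinct exponentials in $s$. Their Gram matrix on any bounded set of positive measure is thus invertible, which gives a feasible function of finite cost. Independence on the support of $\alpha$ gives uniqueness of $\lambda$. The argument is unchanged for $\cS=\R^p$, because $|u_\lambda|<\tau$ outside a fixed bounded set as long as $\lambda$ stays bounded. \hfill$\square$

\section{Proof of Theorem \ref{th:main} and Corollary \ref{cor:limit}}\label{A:main}

We begin with the Gaussian refinement of Lemma \ref{lem:stab}. It uses the Remez inequality of Brudnyi and Ganzburg \cite{bg}. If $V\subset\R^d$ is a convex body, $E\subseteq V$ has positive measure, and $\Pi$ is a real polynomial of degree at most $n$, then
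\begin{equation}\label{eq:remez}
\sup_V|\Pi|\le\Big(\frac{4d\vol(V)}{\vol(E)}\Big)^n\sup_E|\Pi| .
\end{equation}

\begin{lemma}\label{lem:gauss}
In the setting of Lemma \ref{lem:stab}, with Gaussian kernels and $\theta\in(0,1)$,
\[
\vol(\Delta)+\|\alpha-\alpha'\|_1\le C\delta^{1/3},\qquad\sup_\Omega|u-u'|\le C_\theta\,\delta^{\theta/2}.
\]
\end{lemma}
\begin{proof}
The left sides are bounded, so assume $\delta<1$. The first claim follows from Lemma \ref{lem:level}, \eqref{eq:s2} with $t=\delta^{2/3}$, and \eqref{eq:s3}.

For the second claim, the constraint at any one sample gives $1\le\|\alpha\|_2^2\vol\{|u|>\tau\}$. Hence $\vol\{|u|>\tau\}\ge1/(2M)$. By \eqref{eq:s1} and Markov's inequality, $|u-u'|\le6M\sqrt\delta$ on a set $E$ of measure at least $1/(4M)$.

Change variables from $w$ to $\beta=1/(2w^2)$. The image of $\Omega$ lies in a fixed box $V$ on which $\beta>0$, and the image of $E$ has measure at least $1/(4Mw_1^3)$. We have $\kappa_x=\exp(-\beta|x-s|^2)$. The expression $\beta|x-s|^2$ is a cubic polynomial in $(s,\beta)$, and for $x\in B_R$ its values on $V$ lie in a fixed interval $[0,Z]$. Truncating the exponential series gives, for each $n\ge1$, a polynomial of degree at most $3n$ that is within $4MZ^n/n!$ of $u-u'$ on $V$. By \eqref{eq:remez}, there is a constant $C_0\ge e$ such that
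\[
\sup_\Omega|u-u'|\le C_0^{\,n}\big(\sqrt\delta+Z^n/n!\big)\qquad\text{for all }n\ge1 .
\]
Take $a=(1-\theta)/(2\log C_0)$ and $n=\lceil a\log(1/\delta)\rceil$. Then $C_0^n\sqrt\delta\le C_0\delta^{\theta/2}$, and $(C_0Z)^n/n!\le C_\theta e^{-n/a}\le C_\theta\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\tilde\cT\subseteq\cT$, we have $P_F\le P_C\le M$. By \eqref{eq:l1} and \eqref{eq:cert},
\[
\mar(\alpha_F,\cT)\ge1-\frac{Mh^2}{\tau\ell^2}=1-\delta .
\]
Inequality \eqref{eq:weak} for $\cT$, with $\alpha'=\alpha_F$, gives $P_C\le P_F+2\delta P_C$. This proves (a).

We also have $\mar(\alpha_C,\tilde\cT)\ge1$, so Lemma \ref{lem:stab} applies and gives (b). Part (c) follows from Lemma \ref{lem:gauss}, because $|\alpha_F-\alpha_C|\le|u_F-u_C|$ outside $\Delta$ and $|k|\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Let $\cT_\infty$ be the union of the pooled sets. It is bounded, so the pooled sets converge to it in Hausdorff distance. All of the classifiers are Lipschitz with constant $M/(\tau\ell)$. By Theorem \ref{th:main}(a), both solutions at stage $N$ therefore have margin at least $1-o(1)$ on $\cT_\infty$. Consequently, Lemma \ref{lem:stab} applies with $\delta=o(1)$ to any two solutions, federated or centralized, from stages $N$ and later.

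The corresponding mixtures come from measures on $B_R$ of total variation at most $2M$. By equicontinuity and weak-$*$ compactness, every subsequence has a further subsequence converging uniformly on $\Omega$ to a mixture. Let $u$ and $u'$ be two such limits. Their threshold sets are null by (K2). By bounded convergence, $H(u)$ has margin at least $1$, so $\{|u|>\tau\}$ has positive measure. Passing to the limit in \eqref{eq:s1} shows that $u=u'$ almost everywhere on that set. Then (K2) gives $u=u'$ on $\Omega$.

Thus $u_F$ and $u_C$ converge uniformly to the same mixture $u$. Both $\alpha_F$ and $\alpha_C$ converge to $H(u)$ at every point outside the null set $\{|u|=\tau\}$. Bounded convergence gives the remaining claims.
\end{proof}

\section{Proof of Proposition \ref{prop:bits}}\label{A:bits}

We use Bronshtein's theorem \cite{bronshtein}; see also \cite{gs}. It states that the convex functions on a cube in $\R^p$ with a given uniform bound and a given Lipschitz constant can be covered, for small $\varepsilon$, by $\exp(C\varepsilon^{-p/2})$ balls of radius $\varepsilon$ in the supremum norm.

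For a finite nonempty $A\subset B_R$, the function
\[
|c|^2-d_A(c)=\max_{a\in A}\big(2\ip ac-|a|^2\big)
\]
is convex, $2R$-Lipschitz and uniformly bounded on $[-2R,2R]^p$. These sets $A$ can therefore be divided into at most $\exp(Ch^{-p})$ classes, within each of which the functions $d_A$ differ by at most $2h^2$ on $B_{2R}$. Fix one representative set in each class. For each label, an agent sends the index of its class, or a symbol for the empty set. This takes at most $m$ bits if $h=C'm^{-1/p}$ with $C'$ large enough. The server solves \eqref{eq:P} on the union $\cT'$ of the labeled representatives.

Lemma \ref{lem:margin}, applied in both directions, and \eqref{eq:l1} give
\[
|\mar(\alpha,\cT)-\mar(\alpha,\cT')|\le\rho(\alpha)h^2/(\tau\ell^2)\qquad\text{for every }\alpha .
\]
Let $m$ be large enough that $\delta'=Mh^2/(\tau\ell^2)\le1/2$. Then $\alpha_C/(1-\delta')$ is feasible for $\cT'$, so $P(\cT')\le P_C/(1-\delta')^2\le4M$. The server's solution thus has margin at least $1-4\delta'$ on $\cT$, and \eqref{eq:weak} gives $P(\cT')\ge(1-8\delta')P_C$. Lemmas \ref{lem:stab} and \ref{lem:gauss}, with $4M$ and $4\delta'$ in place of $M$ and $\delta$, give the other bounds. \hfill$\square$

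\section{Gaussian Solutions on the Whole Space}\label{A:tools}

The constructions for Theorems \ref{th:fail} and \ref{th:lower} are carried out with Gaussian kernels and $\cS=\R^p$. This loses nothing. For any family of problems with bounded features and bounded costs, the multipliers are bounded in $\ell_1$, so $|u|<\tau$ whenever $s$ lies outside one fixed box. By \eqref{eq:kkt}, the solutions and multipliers are unchanged when $\cS$ is replaced by that box.

With $\cS=\R^p$, problem \eqref{eq:P} is invariant under rigid motions, and by uniqueness the multipliers inherit the symmetries of the data. We also have $\ip{\kappa_x}{\kappa_{x'}}=G(|x-x'|)$, where
\[
G(t)=\int_\cW(\pi w^2)^{p/2}e^{-t^2/4w^2}\,dw .
\]
Since $|H(u)-u|\le\tau$, the classifier of a solution has the form
\begin{equation}\label{eq:approx}
f(x)=\sum_n\lambda_ny_nG(|x-x_n|)+\varepsilon(x),\qquad\varepsilon(x)=\ip{H(u)-u}{\kappa_x}.
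\end{equation}
Here $\varepsilon$ and its first two derivatives are bounded by $C\tau\vol(\cW)$. The constant $C$ depends only on $p$, $w_0$ and an upper bound for $w_1$.

\begin{lemma}\label{lem:cont}
Let $\cT$ have distinct features, and let finite sets $\cT^j$ converge to $\cT$ in Hausdorff distance in $\R^p\times\{\pm1\}$. Then $P(\cT^j)\le4P(\cT)$ for large $j$. For each sample of $\cT$, the sum of the multipliers of the nearby samples of $\cT^j$ converges to its multiplier. The mixtures converge uniformly, the solutions converge in $L_1$, and the classifiers converge uniformly together with their first two derivatives.
\end{lemma}
\begin{proof}
Twice the solution for $\cT$ is feasible for $\cT^j$ when $j$ is large. This bounds the costs and the multipliers. Take a subsequence along which the summed multipliers converge to some $\lambda'$. The mixtures then converge uniformly to $u_{\lambda'}$, under a common integrable envelope. Since $\{|u_{\lambda'}|=\tau\}$ is null, the solutions converge to $H(u_{\lambda'})$ in $L_1$. By (K1), the classifiers converge as claimed. The conditions \eqref{eq:kkt} pass to the limit, so $\lambda'$ is the unique multiplier of $\cT$. The whole sequence therefore converges.
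\end{proof}

\section{Proof of Theorem \ref{th:fail}}\label{A:fail}

We identify a real number with the corresponding point on the first coordinate axis. Fix $L>\sqrt2\,w_1$ such that $\exp(-L^2/8w_1^2)\le\xi$. Then $G'(L)<0$ and $G''(L)>0$. For small $\eta>0$, define
\[
\cT_1^\circ=\{(-\eta,-1),(0,+1),(L,+1)\},\qquad
\cT_2^\circ=\{(-\eta,-1),(0,+1),(\eta,-1)\}.
\]
The $O(\cdot)$ terms below are uniform as $\eta\to0$.

\emph{The sample at $L$ is slack for agent 1.} Solve \eqref{eq:P} on the first two samples of $\cT_1^\circ$. By symmetry their multipliers have a common value, which we write as $a/\eta$. By \eqref{eq:approx}, along the axis,
\[
f(x)=a\,\frac{G(x)-G(x+\eta)}{\eta}+\varepsilon(x).
\]
Thus $|f'|=O(a+1)$. Since $f(0)-f(-\eta)\ge2$, we have $a\to\infty$, and so $f(L)\to+\infty$. For small $\eta$, this is therefore also the classifier for $\cT_1^\circ$, and it has $f(L)>1$.

\emph{The solution for $\cT_2^\circ$ misclassifies $L$.} The two negative samples have equal multipliers. The classifier takes both signs, so all three multipliers are positive. We can therefore write
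\[
f(x)=b\,G(x)-a\,D_\eta(x)+\varepsilon(x),\qquad
D_\eta(x)=\frac{G(x+\eta)-2G(x)+G(x-\eta)}{\eta^2},
\]
with $a>0$ and $b\in\R$. The equality $f(0)=1$ gives $b=aD_\eta(0)/G(0)+O(1)$. The quantity $D_\eta(0)$ is negative and bounded, so $b$ is bounded above and $|b|=O(a+1)$. Again $|f'|=O(a+1)$, and $f(0)-f(\eta)\ge2$ forces $a\to\infty$. Since $D_\eta(L)\to G''(L)>0$, we obtain $f(L)\to-\infty$.

Fix $\eta<L/4$ such that the first classifier exceeds $1$ at $L$ and the second is negative at $L$.

\emph{The distribution.} Replace the points $-\eta,0,\eta,L$ by closed balls of radius $r<\eta/3$ with the same labels. Take a mixture of the uniform distributions on these balls, with weight $1-\xi$ on the ball at $L$ and weight $\xi/3$ on each of the others. Let $\cX_i$ be the union of the three balls corresponding to $\cT_i^\circ$. The sets $\cX_1\setminus\cX_2$ and $\cX_2\setminus\cX_1$ are the balls at $L$ and at $\eta$. They are at least $L/2$ apart, so (H1) holds.

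Almost surely the sampled features are distinct, so (H2) holds by the linear independence shown in Appendix \ref{A:kkt}. Almost surely, each agent also eventually has a sample in each of its three balls. From then on, $\cT_i$ is within Hausdorff distance $r$ of $\cT_i^\circ$. By Lemma \ref{lem:cont}, we can fix $r$ so small that the following hold for all such sets.
\begin{enumerate}
\item Agent 1's classifier exceeds $1$ on the ball at $L$, so no sample from that ball is sent.
\item Agent 2 has a critical sample in each of its three balls.
\item The server's set, which by the first two items is within distance $r$ of $\cT_2^\circ$, gives $f_F<0$ on the ball at $L$.
\item The pooled set gives $P_C\le4P(\cT_1^\circ\cup\cT_2^\circ)$, and $yf_C>0$ on all four balls.
\end{enumerate}
This proves (a) and the bound on the error of $f_F$. At a sample $x$ in the ball at $L$, we have $1\le f_C(x)-f_F(x)\le\|\alpha_C-\alpha_F\|_1$.

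All of the costs are bounded, so $\cS$ may be replaced by a box as in Appendix \ref{A:tools}. The solutions are then uniformly bounded on a set of finite measure. Convergence of $\alpha_F-\alpha_C$ to zero almost everywhere would thus imply convergence in $L_1$, which we have excluded. \hfill$\square$

\section{Proof of Theorem \ref{th:lower}}\label{A:lower}

We construct data for agent 2 that make one chosen sample of agent 1 critical and leave its other constraints satisfied. We then reduce from the indexing problem \cite{knr}, as is done for linear problems in \cite{cekirge}. All labels in the construction are $+1$, and we omit them.

\emph{Step 1: a critical sample at a nondegenerate local minimum.} For $t\in[0.55,0.7]$, let $V_t=\{\pm2w_0\sqrt t\}^p$, and let $f^t$ be the classifier for $V_t$. By symmetry the multipliers are equal. They are therefore positive, and $f^t=1$ on $V_t$. By \eqref{eq:approx}, as $w_1\downarrow w_0$, the function $f^t$ and its first two derivatives converge, uniformly in $t$, to those of
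\[
F_t(x)=\prod_{j=1}^p\frac{2e^{-t}\,e^{-x_j^2/4w_0^2}\cosh(\sqrt t\,x_j/w_0)}{1+e^{-4t}} .
\]
We have $F_{0.55}(0)>1>F_{0.7}(0)$ and
\[
\nabla^2F_t(0)=F_t(0)\,\frac{2t-1}{2w_0^2}\,I\succ0 .
\]
Fix $w_1>w_0$ so that $f^{0.55}(0)>1>f^{0.7}(0)$ and $\nabla^2f^t(0)\succ0$ for all $t$ in the interval.

By Lemma \ref{lem:cont}, $f^t(0)$ is continuous in $t$. Let $t^*$ be the largest $t$ with $f^t(0)=1$. At $t^*$, adding the origin to the training set does not change the solution. By Lemma \ref{lem:cont}, for $t$ slightly larger than $t^*$, the solution for $V_t\cup\{0\}$ has positive multipliers on $V_t$, and its classifier has a positive definite Hessian at $0$. The multiplier of the origin is also positive. Otherwise this solution would solve the problem for $V_t$, contradicting $f^t(0)<1$. Fix such a $t$ and put $V=V_t$.

Let $e_1$ be the first coordinate vector. Denote by $\alpha_\zeta,u_\zeta,f_\zeta,P_\zeta$ the solution, mixture, classifier and cost for $V\cup\{\zeta e_1\}$, and by $\lambda_\zeta$ the multiplier of $\zeta e_1$. We have $f_0(0)=1$, and $\nabla f_0(0)=0$ by symmetry. Hence there are $\sigma,r>0$ such that
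\begin{equation}\label{eq:quad}
1+\sigma|x|^2\le f_0(x)\le1+C|x|^2\qquad\text{for }|x|\le r .
\end{equation}
In Steps 2 and 3, $\zeta\in(0,r]$ is sufficiently small, and the constants do not depend on $\zeta$. By Lemma \ref{lem:cont}, $\lambda_\zeta\ge\lambda_0/2$ and $P_\zeta\le M:=4P_0$. All of these solutions are supported in one box $\Omega_0$, on which we may apply Lemma \ref{lem:stab}.

\emph{Step 2: moving the critical sample keeps the surrounding points feasible.} Put $D=\|\alpha_\zeta-\alpha_0\|_1$. The function $f_\zeta-f_0$ is $D/w_0$-Lipschitz. By \eqref{eq:quad}, it is at least $-C\zeta^2$ at $\zeta e_1$. Thus
\begin{equation}\label{eq:move}
f_\zeta(x)\ge f_0(x)-C\zeta^2-D(|x|+\zeta)/w_0 .
\end{equation}
Taking $x=0$, and using $f_0(\zeta e_1)\ge1$, we see that Lemma \ref{lem:stab} applies to $\alpha_0$ and $\alpha_\zeta$ with $\delta=C\zeta^2+D\zeta/w_0$.

The mixture $u_0$ is a positive combination of at least two distinct Gaussians, and $\partial_w\kappa_x=|x-s|^2\kappa_x/w^3$. Hence $u_0>0$, and $\partial_wu_0$ has a positive minimum on $\Omega_0$. It follows that $\{|u_0-\tau|\le\sqrt\delta\}\cap\Omega_0$ has measure at most $C\sqrt\delta$. Inequalities \eqref{eq:s2} and \eqref{eq:s3} now give $D\le C\sqrt\delta$. This means $D^2\le C(\zeta^2+D\zeta)$, and so $D\le C\zeta$. Substituting into \eqref{eq:move} and using \eqref{eq:quad}, we find a constant $C_1\ge1$ such that
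\begin{equation}\label{eq:feas}
f_0(x)\ge1\quad\text{and}\quad f_\zeta(x)\ge1\qquad\text{whenever }C_1\zeta\le|x|\le r .
\end{equation}

\emph{Step 3: the two solutions are separated.} Inequality \eqref{eq:weak} for $V\cup\{\zeta e_1\}$, with $\alpha'=\alpha_0$, and \eqref{eq:quad} give
\begin{equation}\label{eq:sepcost}
P_\zeta\le P_0-\lambda_0\sigma\zeta^2/2 .
\end{equation}

Next choose a closed ball $U\subset\Omega_0$ of positive radius on which $u_0>\tau$. For small $\zeta$, we also have $u_\zeta>\tau$ on $U$. Put $\kappa'=(s_1/w^2)\kappa_0$, so that $\kappa_{\zeta e_1}=\kappa_0+\zeta\kappa'+O(\zeta^2)$. Let $\cE$ be the span of $\kappa'$, $\kappa_0$ and the functions $\kappa_v$ with $v\in V$. On $U$,
\[
\alpha_\zeta-\alpha_0=g_\zeta+O(\zeta^2),
\]
where $g_\zeta\in\cE$ has coefficient $\lambda_\zeta\zeta$ on $\kappa'$.

The functions spanning $\cE$ are linearly independent on $U$. This follows from analyticity, since for fixed $w$ their ratios to $\kappa_0$ are nonzero multiples of $s_1$, $1$ and distinct nonconstant exponentials. Equivalence of norms on $\cE$ has two consequences. First, $\sup_U|g_\zeta|$ is at least a constant times $\zeta$. Second, the Lipschitz constant of $g_\zeta$ on $U$ is at most $C\sup_U|g_\zeta|$, so $|g_\zeta|$ exceeds half of its supremum on a subset of $U$ whose measure is bounded below. Hence, for some $c_1>0$,
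\begin{equation}\label{eq:sepalpha}
\vol\{|\alpha_\zeta-\alpha_0|\ge c_1\zeta\}\ge c_1 .
\end{equation}
Let $\zeta_0>0$ be such that Steps 2 and 3 hold for all $\zeta\le\zeta_0$. Enlarge $C_1$ so that $r/C_1\le\zeta_0$.

\emph{Step 4: reduction from indexing.} Put
\[
q=\lceil(100m)^{1/p}\rceil,\qquad n=q^p,\qquad h=\frac{r}{2q\sqrt p},\qquad\zeta=\frac{h}{C_1+1}.
\]
Then $\zeta\le\zeta_0$, and $\zeta$ is at least a constant times $m^{-1/p}$. Let $z_1,\dots,z_n$ be the points of the grid $\{0,h,\dots,(q-1)h\}^p$. For $b\in\{0,1\}^n$ and $J\in\{1,\dots,n\}$, define the instance
\[
\cT_1=\{z_j+b_j\zeta e_1:1\le j\le n\},\qquad\cT_2=z_J+V .
\]
Every sample of agent 1 with $j\ne J$ lies at distance between $C_1\zeta$ and $r$ from $z_J$. By \eqref{eq:feas}, the solution for $\cT_2\cup\{z_J+b_J\zeta e_1\}$ satisfies all of the other constraints. Thus $\alpha_C$ is the translate by $z_J$ of $\alpha_{b_J\zeta}$, and $P_C=P_{b_J\zeta}\le M$. The features and costs are bounded independently of $m$, so one radius $R$ and one box $\cS$ serve for all of the instances.

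The server learns $J$ from agent 2. In event (a), inequality \eqref{eq:weak} shows that $|\rho(\hat\alpha)-P_C|\le(2M+1)cm^{-2/p}$. If $c$ is small enough, \eqref{eq:sepcost} then determines $b_J$. In event (b), if $c$ is small enough, \eqref{eq:sepalpha} shows that $\hat\alpha$ is close to only one of the two candidate solutions. This also determines $b_J$.

Suppose that one of the two events has probability at least $3/4$ on every instance. Let $b$ be uniformly distributed. Agent 1's message does not depend on $J$, so each bit $b_J$ can be guessed from this message and the shared randomness with probability at least $3/4$. By Fano's inequality and subadditivity of entropy, the entropy of the message given the shared randomness is at least $n(1-h_2(1/4))>0.18n$ bits, where $h_2$ is the binary entropy function.

Agent 1's samples lie among $2n$ fixed points. In either message model there are therefore at most $(2en/m)^m$ possible messages. Since $n\ge100m$,
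\[
m\log_2(2en/m)\le\frac{\log_2(200e)}{100}\,n<0.1n .
\]
This is a contradiction. \hfill$\square$

\end{document}
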